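# A Short Proof of the Utility Bound for Differentially Private Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin, Dick, Kulesza, Muñoz Medina and Vassilvitskii gave an $\epsilon$-differentially private algorithm that estimates a covariance matrix by sampling its eigenvectors one at a time. Their main theorem bounds its Frobenius error. Most of the proof concerns a single sampled eigenvector, and relies on the utility theorem for the exponential mechanism and on the measure of spherical caps. We replace that part by one chain of inequalities, obtained by translating a ball along the top eigenvector. The resulting proof uses only elementary linear algebra, Markov's inequality, a union bound, and the behavior of volume under translation and scaling. It covers every input and every allocation of the privacy budget, gives explicit constants, and removes the logarithmic dependence on the largest eigenvalue.

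## 1 Introduction

Many statistical procedures, including ridge regression and PCA, see a data matrix $\mathbf X\in\mathbb R^{d\times n}$ only through its covariance matrix $\mathbf C=\mathbf X\mathbf X^\top$. One differentially private estimate of $\mathbf C$ therefore serves all of them at no further cost in privacy.

Amin et al. [2019] compute such an estimate by adding Laplace noise to the eigenvalues of $\mathbf C$ and drawing approximate eigenvectors with the exponential mechanism, each orthogonal to those before it. The hard step in the analysis is to show that a sampled direction captures nearly as much variance as the best available one. The usual approach bounds the normalizing constant of the sampling density from below, by finding a small cap of good directions and estimating its measure.

In this work we avoid estimating the normalizing constant. We only compare it with the same constant for a privacy parameter four times smaller. The variance lost by a direction is a Rayleigh quotient. Adding a multiple of the top eigenvector to a point of the unit ball leaves the numerator of this quotient unchanged and, for a large enough multiple, increases the denominator. This observation gives the comparison directly.

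Our contributions are the following.

- We bound an exponential moment of the variance lost in one sampling step, independently of the spectrum (Lemma 1).
- We deduce the main theorem of Amin et al. for their unmodified algorithm, in a slightly stronger form (Theorem 2).
- We recover their guarantee for adaptive budgets (Corollary 1) and obtain a mean squared error bound with no logarithms (Corollary 2).

### 1.1 The Guarantee of Amin et al.

Let $\hat{\mathbf C}$ be the output of Algorithm 1 below, with privacy parameters $\epsilon_0,\dots,\epsilon_d$. Theorem 2 of Amin et al. [2019] states that, with probability at least $1-\beta$,

$$\|\mathbf C-\hat{\mathbf C}\|_F\le\tilde O\left(\sqrt{\sum_{i=1}^d\frac{d\,\lambda_i(\mathbf C)}{\epsilon_i}}+\frac{\sqrt d}{\epsilon_0}\right),\tag{1}$$

where $\tilde O$ hides logarithms of $d$, $\lambda_1(\mathbf C)$ and $1/\beta$. This is the statement we prove.

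### 1.2 Related Work

The exponential mechanism is due to McSherry and Talwar [2007]. Chaudhuri et al. [2012] and Kapralov and Talwar [2013] applied it to eigenvectors. The analyses of Chaudhuri et al. and Amin et al. both use the cap estimates in Ball [1997]. Leake et al. [2021] and Mangoubi et al. [2022] treat higher-rank versions through covering numbers. Yun and Dudeja [2025] determine the exact error of the mechanism, but in a high-dimensional limit and under a spectral gap assumption.

The closest work is Amin et al. [2019] itself, which contains the only earlier proof of (1) that we know. We keep their short reduction from the Frobenius error to the variance lost in each round. It consists of identity (3) below, which appears in their Lemma 6, and the observation that earlier mistakes cannot reduce the best available variance in round $i$ below $\lambda_i(\mathbf C)$. We prove both facts where we use them.

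Our lemma has a precedent in convex optimization. For a convex loss on a convex body, scaling toward the minimizer gives logarithm-free bounds for exponential sampling [Kalai and Vempala, 2006, Bassily et al., 2014]. A similar shrinking argument appears in Blum and Kalai [1999]. Writing an exponential moment as a ratio of normalizing constants is also standard. The convex results do not apply on the sphere. What we add is that the Rayleigh quotient, extended to the ball, satisfies the one inequality that a scaling argument needs.

Other mechanisms now achieve better error rates than Algorithm 1 [Dong et al., 2022, Nikolov, 2023, d'Orsi and Novikov, 2025], and d'Orsi et al. [2026] obtain optimal rates in every Schatten norm. Those theorems concern different estimators and do not imply (1).

## 2 Preliminaries

The columns of $\mathbf X$ have Euclidean norm at most one. An algorithm is $\epsilon$-differentially private if replacing one column changes the probability of any set of outputs by a factor of at most $e^\epsilon$.

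We write $\lambda_i(\mathbf M)$ for the $i$th largest eigenvalue of a symmetric matrix $\mathbf M$, and abbreviate $\lambda_i=\lambda_i(\mathbf C)\ge0$. For any orthonormal basis $\theta_1,\dots,\theta_d$ we have $\|\mathbf M\|_F^2=\sum_i\|\mathbf M\theta_i\|^2$. Logarithms are natural.

**Laplace Noise.** A variable $Y\sim\mathrm{Lap}(b)$ has density $e^{-|y|/b}/(2b)$. It has mean $0$ and variance $2b^2$, and $\Pr(|Y|\ge bt)=e^{-t}$ for $t\ge0$.

**Sphere and Ball.** Densities on the unit sphere $\mathcal S^{m-1}\subset\mathbb R^m$ are taken with respect to the uniform distribution. This is the law of $x/\|x\|$ when $x$ is uniform in the unit ball, including when $m=1$.

## 3 Analysis of Iterative Eigenvector Sampling

We first recall the algorithm.

---

**Algorithm 1** Iterative Eigenvector Sampling [Amin et al., 2019]

**Input:** $\mathbf C=\mathbf X\mathbf X^\top$ and $\epsilon_0,\dots,\epsilon_d>0$.

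1. For each $i$, obtain $\hat\lambda_i$ by adding independent $\mathrm{Lap}(2/\epsilon_0)$ noise to $\lambda_i$.
2. For $i=1,\dots,d$:
   - (a) Let the rows of $\mathbf P_i\in\mathbb R^{(d-i+1)\times d}$ be an orthonormal basis of $\{\hat\theta_1,\dots,\hat\theta_{i-1}\}^\perp$, and put $\mathbf C_i=\mathbf P_i\mathbf C\mathbf P_i^\top$.
   - (b) Draw $\hat u_i\in\mathcal S^{d-i}$ with density proportional to $\exp(\frac{\epsilon_i}{4}u^\top\mathbf C_iu)$, and put $\hat\theta_i=\mathbf P_i^\top\hat u_i$.
3. Return $\hat{\mathbf C}=\sum_i\hat\lambda_i\hat\theta_i\hat\theta_i^\top$.

---

We allow $\epsilon_1,\dots,\epsilon_d$ to be either fixed in advance or chosen as functions of the noisy eigenvalues from step 1. The privacy guarantee is not needed for the error bound, and we recall its proof in Appendix A.

**Theorem 1** (Amin et al. [2019])**.** *If $\sum_{i=0}^d\epsilon_i\le\epsilon$ always holds, then Algorithm 1 is $\epsilon$-differentially private.*

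The error analysis needs one lemma, about a single draw.

**Lemma 1.** *Let $\mathbf M\in\mathbb R^{m\times m}$ be symmetric, let $\epsilon>0$, and let $\hat u\in\mathcal S^{m-1}$ have density proportional to $\exp(\frac\epsilon4u^\top\mathbf Mu)$. Then*

$$\mathbb E\exp\left(\frac{3\epsilon}{16}\big(\lambda_1(\mathbf M)-\hat u^\top\mathbf M\hat u\big)\right)\le4^m.$$

*Proof.* Let $v$ be a unit top eigenvector of $\mathbf M$, and define

$$\mathbf A=\frac\epsilon4\big(\lambda_1(\mathbf M)\mathbf I-\mathbf M\big),\qquad \ell(x)=\frac{x^\top\mathbf Ax}{\|x\|^2}\ge0\quad(x\ne0).$$

Let $B$ be the unit ball of $\mathbb R^m$, and take a nonzero $x\in B$. Adding $3v$ to $x$ leaves the numerator of $\ell$ unchanged, because $\mathbf Av=0$. Also $\|x+3v\|\ge2\ge2\|x\|$. Hence $\ell(x+3v)\le\ell(x)/4$. Since $B+3v\subseteq4B$ and $\ell(4x)=\ell(x)$,

$$\int_Be^{-\ell/4}\;\le\;\int_{B+3v}e^{-\ell}\;\le\;\int_{4B}e^{-\ell}\;=\;4^m\int_Be^{-\ell}.\tag{2}$$

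The density of $\hat u$ is proportional to $e^{-\ell}$, and $\ell(x)$ depends only on the direction of $x$. Therefore $\mathbb E\,e^{3\ell(\hat u)/4}=\int_Be^{-\ell/4}\big/\int_Be^{-\ell}\le4^m$. $\square$

We can now prove the main theorem.

**Theorem 2.** *Let $\beta\in(0,1)$ and $L=\log(2d/\beta)$. With probability at least $1-\beta$, the output of Algorithm 1 satisfies*

$$\|\mathbf C-\hat{\mathbf C}\|_F\le4\sqrt{(d+L)\sum_{i=1}^d\frac{\lambda_i}{\epsilon_i}}+\frac{2L\sqrt d}{\epsilon_0}.$$

*Proof.* Put $\Delta_i=\lambda_i-\hat\theta_i^\top\mathbf C\hat\theta_i$ and $\bar{\mathbf C}=\sum_i\lambda_i\hat\theta_i\hat\theta_i^\top$. The $\hat\theta_i$ form an orthonormal basis, so $\sum_i\|\mathbf C\hat\theta_i\|^2=\sum_i\lambda_i^2$. Expanding the squares gives

$$\|\mathbf C-\bar{\mathbf C}\|_F^2=\sum_i\|\mathbf C\hat\theta_i-\lambda_i\hat\theta_i\|^2=2\sum_i\lambda_i\Delta_i.\tag{3}$$

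The row space of $\mathbf P_i$ has dimension $d-i+1$, so it contains a unit vector in the span of the top $i$ eigenvectors of $\mathbf C$. Thus $\lambda_1(\mathbf C_i)\ge\lambda_i$, and so $\Delta_i\le\lambda_1(\mathbf C_i)-\hat u_i^\top\mathbf C_i\hat u_i$. Applying Lemma 1 conditionally on everything that precedes the draw of $\hat u_i$, we get

$$\mathbb E\,e^{3\epsilon_i\Delta_i/16}\le4^d\le e^{3d/2}.\tag{4}$$

By Markov's inequality and the Laplace tail, respectively, each of the $2d$ inequalities

$$\Delta_i\le\frac{8(d+L)}{\epsilon_i},\qquad|\hat\lambda_i-\lambda_i|<\frac{2L}{\epsilon_0}\qquad(i=1,\dots,d)\tag{5}$$

fails with probability at most $e^{-L}=\beta/(2d)$. With probability at least $1-\beta$ they all hold. In that case (3) and $\lambda_i\ge0$ give $\|\mathbf C-\bar{\mathbf C}\|_F^2\le16(d+L)\sum_i\lambda_i/\epsilon_i$, while $\|\bar{\mathbf C}-\hat{\mathbf C}\|_F^2=\sum_i(\hat\lambda_i-\lambda_i)^2\le d(2L/\epsilon_0)^2$. The triangle inequality finishes the proof. $\square$

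Since $d+L\le d(1+L)$, Theorem 2 implies (1).

We record two consequences, both proved in Appendix A. The first is Corollary 1 of Amin et al. with explicit constants.

**Corollary 1.** *With $\beta$ and $L$ as above, let $\epsilon_0=\epsilon/2$ and $\tau=2L/\epsilon_0$. Divide the remaining budget $\epsilon/2$ in proportion to $\sqrt{\hat\lambda_i+\tau}$, or equally if some $\hat\lambda_i+\tau\le0$. Then Algorithm 1 is $\epsilon$-differentially private. With probability at least $1-\beta$, every $\hat\lambda_i+\tau$ is positive and*

$$\|\mathbf C-\hat{\mathbf C}\|_F\le\sqrt{\frac{32(d+L)}{\epsilon}}\sum_{i=1}^d\sqrt{\hat\lambda_i+\tau}+\tau\sqrt d.$$

**Corollary 2.** *If the privacy parameters are fixed in advance, then*

$$\mathbb E\|\mathbf C-\hat{\mathbf C}\|_F^2\le16\sum_{i=1}^d\frac{d\lambda_i}{\epsilon_i}+\frac{8d}{\epsilon_0^2}.$$

### 3.1 Comparison of Proofs and Bounds

**Comparison to the proof of Amin et al. [2019].** The original analysis of a single draw has five steps:

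1. It quotes the general utility theorem for the exponential mechanism (their Lemma 4).
2. It quotes a lower bound on the measure of a spherical cap (their Lemma 7).
3. It shows that every direction in a cap of radius $\tau/(4\lambda_1)$ around the top eigenvector loses at most $\tau/2$ in variance (the claim inside their Lemma 8).
4. It combines these into the tail bound $2e^{-\tau\epsilon/8}(8\lambda_1/\tau)^{d-1}$ (their Lemma 8).
5. It chooses $\tau$, which occurs in both factors, to make this bound small (their Lemma 5).

Lemma 1 replaces all five, including the two quoted results. It has no radius to tune and needs no estimate of surface area. The rest of our proof is their reduction.

**Comparison to the bound of Amin et al. [2019].** The factor $\log\lambda_1$ hidden in (1) comes from comparing a small cap with the whole sphere. The balls in (2) have radii $1$ and $4$ for every input, so this factor does not arise. Moreover, $d+L\le2d+\log(1/\beta)$. The first term in Theorem 2 is therefore $O\big(\sqrt{\sum_id\lambda_i/\epsilon_i}\big)$, with no logarithms, for every $\beta\ge e^{-d}$.

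**Comparison to the convex case.** By scale invariance, the inequality behind (2) can be written as

$$\ell\left(\tfrac14x+\tfrac34v\right)\le\tfrac14\ell(x)+\tfrac34\ell(v)\qquad(x\in B,\ x\neq0),$$

where $\ell(v)=0$. This is what convexity would give. The function $\ell$ is not convex in general, but this one instance holds and is enough.

## 4 Conclusion

The error bound for iterative eigenvector sampling follows from the inclusion $B+3v\subseteq4B$, a dimension count, and an expansion of squares. The same argument shows that the factor $\log\lambda_1$ in the original bound is unnecessary. It would be interesting to know whether a similar translation can replace the covering arguments used for mechanisms that sample several eigenvectors at once.

## References

K. Amin, T. Dick, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Differentially private covariance estimation. *NeurIPS*, 2019.

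K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

K. Chaudhuri, A. Sarwate, and K. Sinha. Near-optimal differentially private principal components. *NeurIPS*, 2012.

W. Dong, Y. Liang, and K. Yi. Differentially private covariance revisited. *NeurIPS*, 2022.

T. d'Orsi and G. Novikov. On purely private covariance estimation. arXiv:2510.26717, 2025.

T. d'Orsi, G. Novikov, and W. McKelvie. Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.

A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31(2), 2006.

M. Kapralov and K. Talwar. On differentially private low rank approximation. *SODA*, 2013.

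J. Leake, C. McSwiggen, and N. Vishnoi. Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. *STOC*, 2021.

O. Mangoubi, Y. Wu, S. Kale, A. Thakurta, and N. Vishnoi. Private matrix approximation and geometry of unitary orbits. *COLT*, 2022.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.

Y. Yun and R. Dudeja. High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270, 2025.

## A Proofs for Privacy and the Corollaries

The first two arguments follow Amin et al. [2019].

*Proof of Theorem 1.* Deleting a column $x$ subtracts the positive semidefinite matrix $xx^\top$ from $\mathbf C$. No eigenvalue increases, and their sum drops by $\|x\|^2\le1$. Replacing a column therefore moves the vector of eigenvalues by at most $2$ in $\ell_1$-norm. This changes the density of $(\hat\lambda_1,\dots,\hat\lambda_d)$ by a factor of at most $e^{\epsilon_0}$.

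Now fix all draws before round $i$, which fixes $\mathbf P_i$ and $\epsilon_i$. Replacing a column changes $\theta^\top\mathbf C\theta$ by at most $1$ for every unit vector $\theta$. The unnormalized density of $\hat u_i$ and its integral thus each change by a factor of at most $e^{\epsilon_i/4}$, so the conditional density changes by a factor of at most $e^{\epsilon_i/2}\le e^{\epsilon_i}$. Multiplying these bounds, the joint density of all draws changes by a factor of at most $e^\epsilon$. The output is a function of the draws. $\square$

*Proof of Corollary 1.* The parameters always sum to $\epsilon$, so Theorem 1 gives privacy. On the event (5) we have $0\le\lambda_i<\hat\lambda_i+\tau$ for all $i$. Writing $s_i=\sqrt{\hat\lambda_i+\tau}$, we then have $\epsilon_i=\epsilon s_i/(2\sum_js_j)$, and so

$$\sum_i\frac{\lambda_i}{\epsilon_i}\le\sum_i\frac{s_i^2}{\epsilon_i}=\frac2\epsilon\Big(\sum_is_i\Big)^2.$$

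Substitute this into the bound of Theorem 2, which holds on the same event. $\square$

*Proof of Corollary 2.* Jensen's inequality applied to (4) gives $\mathbb E\Delta_i\le8d/\epsilon_i$. With fixed parameters, the errors $\hat\lambda_i-\lambda_i$ are independent of the sampled directions, with mean $0$ and variance $8/\epsilon_0^2$. The inner product of $\mathbf C-\bar{\mathbf C}$ and $\bar{\mathbf C}-\hat{\mathbf C}$ therefore has mean zero. By (3),

$$\mathbb E\|\mathbf C-\hat{\mathbf C}\|_F^2=2\sum_i\lambda_i\,\mathbb E\Delta_i+\frac{8d}{\epsilon_0^2}\le16\sum_i\frac{d\lambda_i}{\epsilon_i}+\frac{8d}{\epsilon_0^2}.\qquad\square$$
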